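\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\sfE}{\mathsf{E}}
\newcommand{\sfP}{\mathsf{P}}
\newcommand{\sfR}{\mathsf{R}}
\newcommand{\asy}{\mathfrak{a}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ent}{\mathsf{Ent}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[A square-root law for Markov jump processes]{A square-root law for finite-horizon transition path problems of finite-state Markov jump processes}
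\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The finite-horizon transition path problem is solved by the semigroup of the reference process, whereas problems with an exponential stopping time are solved by its resolvent. We determine, up to logarithmic factors, how many problems of the second kind make up one of the first kind. For every Markov jump process on $n$ states and every $T$, the semigroup on $[T/2,T]$ lies within $\eps$ of the span of $\sqrt n\,\log^{O(1)}(n/\eps)$ powers of complex resolvents. The bound does not depend on the rates, requires no detailed balance, and has the optimal exponent. It rests on a sector inequality in trace norm, which also gives $\sum|\im\lambda|/|\re\lambda|\le n\log_2n$ for the nonzero eigenvalues of any generator.

For a process with $m$ states and transitions and exit rates at most $c_L$, we then solve the Kolmogorov equation on $[0,T]$ to additive error $\eps$ in $mn^{1/2+o(1)}\log^{O(1)}((2+c_LT)/\eps)$ expected arithmetic operations. For sparse processes and inverse polynomial error, the resulting exponent $3/2$ is optimal under the directed $k$-cycle hypothesis.
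\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Transition path theory describes how a Markov process passes from a set $A$ to a set $B$ \cite{EV,MSV}. Its main object is the committor function, the probability of reaching $B$ before $A$. In many applications the passage must also happen before a deadline $T$, and the committor is replaced by its finite-time version \cite{HRSK}. The former solves one linear system. The latter solves an evolution equation, often over a horizon that is very long compared with the time between jumps.

Gao, Liu and Tse \cite{GLT} placed the stopping-time and finite-horizon problems for jump processes in a single optimal control framework with an entropic running cost, without assuming detailed balance. In each case the optimal control is a Doob transform by the solution of a linear equation. They point out that solving the committor equation is expensive, and they close by asking how the finite-horizon problem is related to the infinite-horizon one for large times. Here we compare the two kinds of problem at a fixed, arbitrary horizon. How many stopping-time problems does it take to reproduce a finite-horizon problem, and how much does a deterministic deadline add to the cost of computing the control? On $n$ states, both answers turn out to be of order $\sqrt n$, in the sense made precise below.

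\subsubsection*{From the two formulations to the main results}

Let $\varGamma$ be a set of $n\ge2$ states, let $L(x,y)\ge0$, $x\ne y$, be transition rates, and let
\[
 \sL g(x)\coloneqq\sum_{y\neq x}L(x,y)\bigl(g(y)-g(x)\bigr),\qquad c_L\coloneqq\max_x\sum_{y\ne x}L(x,y).
\]
We write $m$ for $n$ plus the number of positive rates, and $\sfR^x$ for the law of the process started at $x$. Absorbing states are allowed. The finite-horizon problem with terminal cost $f$ is solved by $e^{t\sL}g$, $0\le t\le T$, where $g=e^{-f}$. If $A$ and $B$ are made absorbing and $g=\mathbf 1_B$, this function is the finite-time committor. The stopping-time problems that we use are given by
\begin{equation}\label{eq:G}
 G_\omega\coloneqq(1+i\omega-T\sL)^{-1},\qquad
 G_\omega^kg(x)=\sfE_{\sfR^x}\bigl[e^{-i\omega\tau_k/T}g(X_{\tau_k})\bigr],\qquad\omega\in\bR.
\end{equation}
Here $\tau_k$ is a sum of $k$ independent exponential times of mean $T$, independent of $X$.

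Under detailed balance the spectrum of $\sL$ is real, and polylogarithmically many resolvents approximate $e^{T\sL}$ \cite{OSV}. The general case presents three difficulties.
\begin{enumerate}[(i)]
\item The process can oscillate. On a directed cycle, of order $n$ periods pass before the oscillation dies out. An argument that uses only a sector containing the spectrum therefore leads to about $n$ resolvents, which is no better than the Cayley--Hamilton theorem.
\item The generator need not be normal, so its eigenvalues do not control its resolvent.
\item The known fast solvers for non-reversible processes treat real systems, whereas \eqref{eq:G} has a complex shift.
\end{enumerate}

Our first result resolves (i): a process can oscillate strongly, but only in few directions. For a square matrix $Q$, put $\re Q\coloneqq(Q+Q^*)/2$ and $\im Q\coloneqq(Q-Q^*)/(2i)$. If $\re Q$ is positive definite, define
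\[
 \asy(Q)\coloneqq\bigl\|(\re Q)^{-1/2}(\im Q)(\re Q)^{-1/2}\bigr\|_{\tr},
\]
where $\|\cdot\|_{\tr}$ is the sum of the singular values. The usual sector constant is the largest of these singular values. We call a real matrix \emph{balanced} if its off-diagonal entries are nonpositive and all its row sums and column sums are positive.

\begin{theorem}\label{mainthm:sector}
Every balanced $n\times n$ matrix $Q$ has $\re Q$ positive definite and satisfies
\begin{equation}\label{eq:sector}
 \asy(Q)\le n\log_2n.
\end{equation}
Consequently, the nonzero eigenvalues of every generator on $n$ states, counted with algebraic multiplicity, satisfy
\begin{equation}\label{eq:eig}
 \sum_{\lambda\ne0}\frac{|\im\lambda|}{|\re\lambda|}\le n\log_2n.
\end{equation}
\end{theorem}

For the directed cycle, the sum in \eqref{eq:eig} equals $\sum_{j=1}^{n-1}|\cot(\pi j/n)|\sim\frac2\pi n\log n$. Both bounds are thus sharp up to a constant factor.

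To resolve (ii), we show that the integral of the resolvent norm over any octave of frequencies is $O(\sqrt{1+\asy})$; see Theorem~\ref{thm:resolvent}. This integral counts the pieces needed in an adaptive inversion of the Laplace transform, and leads to our second result. For matrices, $\|\cdot\|_\infty$ denotes the operator norm induced by the supremum norm.

\begin{theorem}\label{mainthm:rank}
There is an absolute constant $C$ with the following property. Let $\sL$ be any generator on $n$ states, let $0<t_0\le T$ and $0<\eps\le1/2$, and set $\ell\coloneqq\log(nT/(t_0\eps))$. Then there are integers $J\le C\ell\sqrt{n\log n}$ and $p\le C\ell$, frequencies $\omega_1,\dots,\omega_J\in\bR$, and scalar functions $c_{jk}$ such that
\begin{equation}\label{eq:rep}
 \sup_{t_0\le t\le T}\Bigl\|e^{t\sL}-\sum_{j=1}^J\sum_{k=1}^pc_{jk}(t)\,G_{\omega_j}^k\Bigr\|_\infty\le\eps .
\end{equation}
Conversely, for every $n$ there are $\sL$ and $T$ such that any linear space of matrices that comes within $1/2$ of $e^{t\sL}$ in $\|\cdot\|_\infty$, for every $t\in[T/2,T]$, has dimension at least $\sqrt n/24$.
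\end{theorem}

The frequencies depend on $\sL$, but the bound on their number does not. They can be found during the computation, and difficulty (iii) can be overcome in almost-linear time per system. This gives our third result. We count arithmetic operations, comparisons, square roots and exponentials at unit cost. The errors of all iterative solvers are accounted for, while floating-point rounding is not analyzed.

\begin{theorem}\label{mainthm:alg}
\leavevmode
\begin{enumerate}[(i)]
\item Given $L$, $T>0$, $0<\eps\le1/2$ and $g:\varGamma\to[-1,1]$, a randomized algorithm computes vectors $g_1,\dots,g_r$ and explicit scalar functions $c_1,\dots,c_r$ with
\[
 \sup_{0\le t\le T}\Bigl\|e^{t\sL}g-\sum_{j=1}^rc_j(t)g_j\Bigr\|_\infty\le\eps,
 \qquad r\le\sqrt n\,\log^{O(1)}\frac{n(2+c_LT)}{\eps}.
\]
The output is always correct, and the expected number of operations is at most
\[
 m\,n^{1/2+o(1)}\log^{O(1)}\frac{2+c_LT}{\eps}.
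\]
Evaluating the sum at one time and one state takes $O(r)$ operations.
\item Let $0<\delta<1/2$. Suppose that, for every fixed $a$, the finite-time committor at one given state can be computed to additive error $n^{-a}$ in time $O(n^{3/2-\delta})$, for all processes with $m=O(n)$, $c_L=1$ and horizon $T\le n$. Then, for every fixed $k\ge3$, a directed $k$-cycle in a graph with $M$ edges can be detected in randomized time $O(M^{2-\delta/2})$, in the same model of computation.
\end{enumerate}
\end{theorem}

The directed $k$-cycle hypothesis \cite{AHRVW,LV} asserts that no exponent below $2$ works for all $k$. Under this hypothesis, the exponent of the sparse finite-horizon problem with polynomial horizon and inverse polynomial error is exactly $3/2$. With an exponentially distributed deadline the exponent is $1$, by \cite{CKP17,AJSS}. Corollary~\ref{cor:control} turns part (i) into a nearly optimal feedback control for bounded terminal costs.

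\subsubsection*{Comparison to other work}

Dmitriev and Dynkin \cite{DD} proved that each term in \eqref{eq:eig} is at most $\cot(\pi/n)$. This ratio also measures the coherence of stochastic oscillators \cite{BS}. Theorem~\ref{mainthm:sector} says that all the terms together exceed the bound for one term by only a logarithmic factor. The closest estimate that we know is due to Cohen et al.\ \cite{CKP16}, who bound the Hilbert--Schmidt norm, and hence the operator norm, of the matrix in the definition of $\asy$ by $O(n)$. Our exponent $1/2$ uses the trace norm. The proof combines the cycle decompositions familiar from sector conditions \cite{Var}, Foster's resistance identity \cite{Foster}, and removal of points as in Young's theory of integration \cite{Young}. The scale $\sqrt n$ is known from the theorem of Aldous and Shepp \cite{AS} that an absorption time with $n$ transient states has relative standard deviation at least $n^{-1/2}$. Their extremal example is the one in our lower bounds.

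The standard methods for $e^{T\sL}g$ are uniformization \cite{Jensen}, whose cost grows like $mc_LT$, and repeated squaring of dense matrices \cite{MVL}. Contour quadrature \cite{WT} needs more nodes as the sector widens. Orecchia, Sachdeva and Vishnoi \cite{OSV} obtained nearly-linear time in the symmetric case. For directed graphs, Ahmadinejad, Peebles, Pyne, Sidford and Vadhan \cite{APPSV} approximate long random walks in nearly-linear time, but in a weighted $\ell^2$ sense and at a cost polynomial in $1/\eps$, which is restrictive for small probabilities. We know of no earlier subquadratic bound for general sparse processes with polynomial horizon and arbitrary inverse polynomial error. For the elliptic problem with symmetric rates, almost-linear time is known even for entrywise relative error \cite{FGY}.

Our solver for complex shifts uses the sparsifiers of \cite{APPSV} within the recursive squaring scheme of \cite{PS,CKP17}. Approximations that survive multiplication by a complex phase were introduced in \cite{AKMPSV}. The reduction in Theorem~\ref{mainthm:alg}(ii) adapts to exponential holding times the delay lines that Potechin and Shallit \cite{PSh} used for unary automata.

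\subsubsection*{Outline}
Section~\ref{sec:prelim} recalls the control problem and introduces the weights in which we work. Section~\ref{sec:sector} proves Theorem~\ref{mainthm:sector} and the resolvent estimate. Section~\ref{sec:app} applies them to prove Theorems~\ref{mainthm:rank} and~\ref{mainthm:alg}. Section~\ref{sec:conclusion} lists what remains open, and Appendix~\ref{app:solver} constructs the solver for complex shifts.

\section{Preliminaries}\label{sec:prelim}

\subsection{The finite-horizon control problem}\label{sec:control}

Let $f:\varGamma\to[0,\infty)$. A control is a measurable field $v_t(x,y)$, bounded above and away from zero, and $\sfP^v$ is the law on $[0,T]$ of the process with rates $v_t(x,y)L(x,y)$ and a given initial state $x$. With $\phi(s)\coloneqq s\log s-s+1$, its cost is
\[
 \mathcal J(x,v)\coloneqq\sfE_{\sfP^v}\Bigl[f(X_T)+\int_0^T\sum_{y\ne X_t}\phi\bigl(v_t(X_t,y)\bigr)L(X_t,y)\,\ud t\Bigr]
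 =\sfE_{\sfP^v}[f(X_T)]+\Ent(\sfP^v\,|\,\sfR^x).
\]
The second equality is Girsanov's formula \cite[Proposition~3.2]{GLT}. By \cite[Appendix~B]{GLT}, the minimal cost is $-\log h_0(x)$ and is attained by $v^*$, where
\begin{equation}\label{eq:doob}
 h_t\coloneqq e^{(T-t)\sL}e^{-f},\qquad v_t^*(x,y)\coloneqq\frac{h_t(y)}{h_t(x)},\qquad
 \frac{\ud\sfP^{v^*}}{\ud\sfR^x}=\frac{e^{-f(X_T)}}{h_0(x)}.
\end{equation}

\subsection{Balanced matrices and weights}\label{sec:weights}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the associated operator norm, and $\preceq$ for the order on Hermitian matrices. For $S\succeq0$ we put $|u|_S\coloneqq(u^*Su)^{1/2}$. The number $\asy(Q)$ is the sum of the moduli of the eigenvalues of $(\re Q)^{-1}\im Q$. It is therefore unchanged by a congruence $Q\mapsto X^*QX$ with $X$ invertible.

Let $Q$ be balanced. Add a point $\partial$ to $\varGamma$ and define, for distinct $x,y\in\varGamma$,
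\[
 w(x,y)\coloneqq-Q(x,y),\qquad w(x,\partial)\coloneqq\sum_{z\in\varGamma}Q(x,z),\qquad w(\partial,y)\coloneqq\sum_{z\in\varGamma}Q(z,y).
\]
Then $w$ is a nonnegative \emph{circulation}: inflow equals outflow at every point of $\varGamma\cup\{\partial\}$. Let $e_x$ be the standard basis vectors, let $e_\partial\coloneqq0$, and write $a\wedge b\coloneqq ab^\top-ba^\top$. With sums over ordered pairs of distinct points, we have $Q=\sum w(x,y)\,e_x(e_x-e_y)^\top$, and hence
\begin{equation}\label{eq:forms}
 \re Q=\frac12\sum w(x,y)(e_x-e_y)(e_x-e_y)^\top,\qquad
 Q-Q^\top=-\sum w(x,y)\,e_x\wedge e_y.
\end{equation}
In particular, $\re Q$ dominates the diagonal matrix with entries $\frac12(w(x,\partial)+w(\partial,x))>0$.

Every generator gives rise to balanced matrices. For $\sigma>0$, set
\begin{equation}\label{eq:weight}
 \sA\coloneqq I-\sL/\sigma,\qquad \nu(y)\coloneqq\frac1n\sum_x\sA^{-1}(x,y),\qquad \|g\|_\nu^2\coloneqq\sum_y\nu(y)|g(y)|^2 .
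\end{equation}
The matrix $\sA^{-1}$ is stochastic with positive diagonal, so $\nu$ is a positive probability vector. Let $D_\nu$ be the diagonal matrix with entries $\nu$. Then $D_\nu\sA$ is balanced, with row sums $\nu(x)$ and column sums $1/n$. As an operator on $\ell^2(\nu)$, the matrix $\sA$ is unitarily equivalent to
\begin{equation}\label{eq:similar}
 \widetilde\sA\coloneqq D_\nu^{-1/2}(D_\nu\sA)D_\nu^{-1/2},\qquad\text{and}\qquad
 \asy(\widetilde\sA)=\asy(D_\nu\sA),\qquad \re\widetilde\sA\succeq\tfrac12I.
\end{equation}
Since $\sA^{-1}(x,y)\le n\nu(y)$, Jensen's inequality gives
\begin{equation}\label{eq:smoothing}
 \|\sA^{-1}g\|_\infty\le\sqrt n\,\|g\|_\nu\le\sqrt n\,\|g\|_\infty .
\end{equation}
This will return our estimates to the supremum norm at a price that does not depend on the rates.

\section{A Sector Inequality in Trace Norm}\label{sec:sector}

\subsection{Cycles and effective resistance}

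The skew part of a cycle is the area form of a polygon. We triangulate the polygon in logarithmically many rounds, and bound the area removed in each round by the perimeter in the resistance metric.

\begin{proof}[Proof of Theorem~\ref{mainthm:sector}]
Positive definiteness of $S\coloneqq\re Q$ was noted after \eqref{eq:forms}.

\smallskip\noindent\emph{Step 1.} For $x,y\in\varGamma\cup\{\partial\}$, put $p_x\coloneqq S^{-1/2}e_x$ and $r(x,y)\coloneqq|p_x-p_y|^2$. Multiplying the first identity in \eqref{eq:forms} by $S^{-1}$ and taking the trace gives Foster's identity
\begin{equation}\label{eq:foster}
 \sum w(x,y)\,r(x,y)=2n .
\end{equation}
The function $r$ is the effective resistance of the connected network with conductances $\frac12(w(x,y)+w(y,x))$, and it satisfies the triangle inequality. Indeed, $u\coloneqq S^{-1}(e_a-e_b)$, extended by $u(\partial)=0$, is the potential of a unit current from $a$ to $b$, and so it is minimal at $b$. Thus
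\[
 r(a,b)+r(b,c)-r(a,c)=2(p_a-p_b)^\top(p_c-p_b)=2\bigl(u(c)-u(b)\bigr)\ge0 .
\]

\smallskip\noindent\emph{Step 2.} For a closed polygon $\gamma=(x_0,\dots,x_k=x_0)$ with $k\le n+1$, define
\[
 \Omega(\gamma)\coloneqq\sum_{j<k}p_{x_j}\wedge p_{x_{j+1}},\qquad r(\gamma)\coloneqq\sum_{j<k}r(x_j,x_{j+1}).
\]
Deleting a vertex $b$ with neighbors $a$ and $c$ subtracts from $\Omega$ the matrix
\[
 p_a\wedge p_b+p_b\wedge p_c-p_a\wedge p_c=(p_b-p_a)\wedge(p_c-p_b).
\]
Its trace norm is at most $2|p_b-p_a||p_c-p_b|\le r(a,b)+r(b,c)$. In one round, delete all $x_j$ with $j<k$ odd. No side is used twice, so $\Omega$ changes by at most $r(\gamma)$ in trace norm. The new polygon has $\lceil k/2\rceil$ sides, and its perimeter is at most $r(\gamma)$ by Step~1. After at most $\lfloor\log_2n\rfloor$ rounds, at most two sides remain and $\Omega$ vanishes. Therefore
\[
 \|\Omega(\gamma)\|_{\tr}\le r(\gamma)\log_2n .
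\]

\smallskip\noindent\emph{Step 3.} The circulation $w$ is a sum of simple directed cycles $\gamma$ with weights $w_\gamma\ge0$. By \eqref{eq:forms} and \eqref{eq:foster},
\[
 \asy(Q)=\frac12\Bigl\|\sum_\gamma w_\gamma\Omega(\gamma)\Bigr\|_{\tr}
 \le\frac{\log_2n}2\sum_\gamma w_\gamma r(\gamma)=n\log_2n .
\]

\smallskip\noindent\emph{Step 4.} To prove \eqref{eq:eig}, we use a classical majorization of arguments (cf.\ \cite{HS}), whose proof we recall. Write $\widetilde\sA=\widetilde S+iH$ with $\widetilde S,H$ Hermitian. Order its eigenvalues $z_j$ by decreasing argument in $(-\pi/2,\pi/2)$, and let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $\widetilde S^{-1}H$. By Schur's theorem, there is an invariant subspace $V$ on which $\widetilde\sA$ has eigenvalues $z_1,\dots,z_k$. Let $S_V,H_V$ be the compressions of $\widetilde S,H$ to $V$, and let $\mu_1^V\ge\dots\ge\mu_k^V$ be the eigenvalues of $S_V^{-1}H_V$. Then
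\[
 \det(S_V+itH_V)=\det S_V\prod_{j\le k}(1+it\mu_j^V),\qquad0\le t\le1,
\]
and the eigenvalues of $S_V+itH_V$ stay in the open right half-plane. Continuity in $t$ and the min--max principle give
\[
 \sum_{j\le k}\arg z_j=\sum_{j\le k}\arctan\mu_j^V\le\sum_{j\le k}\arctan\mu_j,
\]
with equality for $k=n$. As $|\tan|$ is convex on $(-\pi/2,\pi/2)$, Karamata's inequality yields $\sum_j|\im z_j|/\re z_j\le\sum_j|\mu_j|=\asy(\widetilde\sA)$. By \eqref{eq:similar} and \eqref{eq:sector}, the eigenvalues of $\sL$ satisfy $\sum_\lambda|\im\lambda|/(\sigma-\re\lambda)\le n\log_2n$. Nonzero eigenvalues have negative real part by Gershgorin's theorem, and we let $\sigma\downarrow0$.
\end{proof}

From now on we set
\[
 N\coloneqq n\log_2n\ge2,\qquad K\coloneqq20N^2\sqrt n .
\]
We first record two pointwise bounds, which use only the largest singular value.

\begin{lemma}\label{lem:pointwise}
Let $s\ne0$ and $\re s\ge0$. For every $\sigma>0$, with $\sA$ and $\nu$ as in \eqref{eq:weight},
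\[
 \|(s+\sA)^{-1}\|_\nu\le\frac{2N}{|s|},\qquad\text{and moreover}\qquad\|(s-\sL)^{-1}\|_\infty\le\frac K{|s|}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:sector} and \eqref{eq:similar}, the numerical range of $\sA$ in $\ell^2(\nu)$ lies in $\Sigma\coloneqq\{z:|\im z|\le N\re z\}$. Hence $\|(z+\sA)^{-1}\|_\nu\le1/\operatorname{dist}(-z,\Sigma)$. The first bound follows from $\operatorname{dist}(-s,\Sigma)\ge|s|/\sqrt{1+N^2}\ge|s|/(2N)$.

For the second, choose $\sigma=|s|/(4N)$ and $z=s/\sigma-1$. Then $\operatorname{dist}(-z,\Sigma)\ge2-1=1$, and
\[
 (s-\sL)^{-1}=\sigma^{-1}\sA^{-1}\bigl(I-z(z+\sA)^{-1}\bigr).
\]
By \eqref{eq:smoothing}, the norm is at most $\sigma^{-1}\sqrt n\,(1+|z|)\le\sigma^{-1}\sqrt n\,(2+4N)\le K/|s|$.
\end{proof}

\subsection{The resolvent along a vertical line}

Integrating the first bound of Lemma~\ref{lem:pointwise} over an octave gives $O(N)$. The trace norm improves this to $O(\sqrt N)$. The reason is that approximate eigenvectors at separated frequencies are nearly orthogonal, so each of them takes its own share of $\asy$.

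We use Hilbert's inequality in the form of Montgomery and Vaughan \cite{MV}: if the real numbers $\omega_j$ are at mutual distance at least $\Delta$, then the matrix with zero diagonal and entries $1/(\omega_j-\omega_l)$ has norm at most $\pi/\Delta$. Tensoring with the identity gives, for vectors $a_j,b_j$,
\begin{equation}\label{eq:hilbert}
 \Bigl|\sum_{j\ne l}\frac{a_j^*b_l}{\omega_j-\omega_l}\Bigr|\le\frac\pi\Delta\Bigl(\sum_j|a_j|^2\Bigr)^{1/2}\Bigl(\sum_j|b_j|^2\Bigr)^{1/2}.
\end{equation}

\begin{theorem}\label{thm:resolvent}
Let $Q$ be a complex square matrix with $\re Q$ positive definite and $\asy(Q)\le\alpha$, where $\alpha\ge1$. Then, for every $W>0$ and either sign,
\[
 \int_W^{2W}\|(Q\pm i\omega)^{-1}\|\,\ud\omega\le200\sqrt\alpha .
\]
\end{theorem}

\begin{proof}
Passing to $Q^*$ exchanges the signs, so we treat $Q-i\omega$. Let $\rho(\omega)>0$ be its smallest singular value, and write $S=\re Q$ and $H=\im Q$. Fix $0<\delta\le W/100$. Suppose that $\omega_1,\dots,\omega_k\in[W,2W]$ are at mutual distance at least $100\delta$ and satisfy $\rho(\omega_j)\le\delta$. Note that $k\le W/(50\delta)$. We claim that
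\begin{equation}\label{eq:count}
 k\le2\alpha\delta/W .
\end{equation}

\smallskip\noindent\emph{Step 1.} Choose unit vectors $u_j$ such that $r_j\coloneqq(Q-i\omega_j)u_j$ has $|r_j|\le\delta$. Then $|S^{1/2}u_j|^2=\re u_j^*r_j\le\delta$, and
\[
 i(\omega_j-\omega_l)\,u_j^*u_l=u_j^*r_l+r_j^*u_l-2u_j^*Su_l .
\]
Let $U$ and $R$ be the matrices with columns $u_j$ and $r_j$. We expand the quadratic form of $U^*U-I$ by this identity and apply \eqref{eq:hilbert} to each of the three terms. This gives
\[
 \|U^*U-I\|\le\frac\pi{100\delta}(\delta+\delta+2\delta)<\frac17 .
\]

\smallskip\noindent\emph{Step 2.} Let $D$ be the diagonal matrix with entries $\omega_j$. From $QU=iUD+R$ we get
\[
 U^*HU=\re(U^*UD)+\im(U^*R).
\]
By Step~1, $\re(U^*UD)\succeq(W-2W/7)I$, and $\|U^*R\|\le2\sqrt k\,\delta\le W/25$. Thus $U^*HU\succeq(W/2)I$.

\smallskip\noindent\emph{Step 3.} The matrix $U$ has rank $k$, and $Y\coloneqq S^{1/2}U(U^*SU)^{-1/2}$ has orthonormal columns. Therefore
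\[
 \alpha\ge\tr\bigl(Y^*S^{-1/2}HS^{-1/2}Y\bigr)\ge\frac W2\tr\bigl((U^*SU)^{-1}\bigr)\ge\frac W2\,\frac{k^2}{\tr(U^*SU)}\ge\frac{Wk}{2\delta},
\]
which is \eqref{eq:count}.

\smallskip\noindent\emph{Step 4.} Taking a maximal separated family, we see that $\{\omega\in[W,2W]:\rho(\omega)\le\delta\}$ has measure at most $400\alpha\delta^2/W$. For $\delta>W/100$ its measure is at most $W\le10^4\delta^2/W$. Consequently,
\[
 \int_W^{2W}\frac{\ud\omega}{\rho(\omega)}\le\int_0^\infty\min\Bigl\{W,\frac{10^4\alpha\delta^2}W\Bigr\}\frac{\ud\delta}{\delta^2}=200\sqrt\alpha .\qedhere
\]
\end{proof}

\section{Application to transition paths: The finite-horizon problem}\label{sec:app}

\subsection{Representation by stopping-time problems}

We invert the Laplace transform in the manner of Filon \cite{Filon}: the resolvent is replaced by a piecewise polynomial, and the oscillating factor is integrated exactly.

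\begin{proof}[Proof of Theorem~\ref{mainthm:rank}]
By rescaling time we may assume $T=1$. Take $\sigma=1$ in \eqref{eq:weight}, so that $G_\omega=(i\omega+\sA)^{-1}$. By \eqref{eq:G} and Lemma~\ref{lem:pointwise},
\begin{equation}\label{eq:Gsup}
 \|G_\omega\|_\infty\le\min\{1,K/|\omega|\}.
\end{equation}
Let $\Lambda$ be the least power of two with $\Lambda\ge10K^2/(t_0\eps)$, and let $p$ be the least integer such that
\begin{equation}\label{eq:theta}
 \theta\coloneqq4K\Lambda\,2^{-p}\le\frac\eps{10\Lambda}.
\end{equation}
Both $\log\Lambda$ and $p$ are $O(\ell)$.

\smallskip\noindent\emph{Step 1: truncation.} The Fourier transform of $t\mapsto\mathbf 1_{t>0}\,e^{-t\sA}$ is $G_\omega$, and the inversion formula holds for $t>0$ as a symmetric limit. Integrate the two tails by parts, using $\partial_\omega G_\omega=-iG_\omega^2$ and \eqref{eq:Gsup}. For $t\ge t_0$, this yields
\begin{equation}\label{eq:trunc}
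 \Bigl\|e^{-t}e^{t\sL}-\frac1{2\pi}\int_{-\Lambda}^\Lambda e^{i\omega t}G_\omega\,\ud\omega\Bigr\|_\infty\le\frac{K+K^2}{\pi\Lambda t}\le\frac\eps{10}.
\end{equation}

\smallskip\noindent\emph{Step 2: the partition.} Let $\rho(\omega)\coloneqq1/\|G_\omega\|_\nu$ be the smallest singular value of $\widetilde\sA+i\omega$. It is $1$-Lipschitz, and $\rho\ge1/2$ by \eqref{eq:similar}. Theorems~\ref{mainthm:sector} and~\ref{thm:resolvent} give
\[
 \int_{-\Lambda}^\Lambda\frac{\ud\omega}{\rho(\omega)}\le4+400\sqrt N\log_2\Lambda .
\]
Starting at $\omega_1=-\Lambda$, set $\omega_{j+1}\coloneqq\min\{\omega_j+\delta_j,\Lambda\}$ and $I_j\coloneqq[\omega_j,\omega_{j+1}]$ until $\Lambda$ is reached. Suppose that the steps satisfy
\begin{equation}\label{eq:steps}
 \delta_j\ge\min\{\rho(\omega_j)/4,\,2\Lambda\}.
\end{equation}
On each interval except possibly the last, the integral of $1/\rho$ is then at least $\log(5/4)>1/5$. Hence the number of intervals is $J=O(\sqrt N\log\Lambda)$.

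\smallskip\noindent\emph{Step 3: local expansion.} Iterating the resolvent identity gives
\begin{equation}\label{eq:taylor}
 G_\omega=\sum_{k=1}^p\bigl(i(\omega_j-\omega)\bigr)^{k-1}G_{\omega_j}^k+\bigl(i(\omega_j-\omega)\bigr)^pG_\omega G_{\omega_j}^p .
\end{equation}
From $G_\omega=\sA^{-1}(I-i\omega G_\omega)$, \eqref{eq:smoothing} and Lemma~\ref{lem:pointwise}, we obtain $\|G_\omega g\|_\infty\le\sqrt n\,(1+2N)\|g\|_\nu\le K\|g\|_\nu$. Thus $\|G_\omega^p\|_\infty\le K\rho(\omega)^{1-p}$, and
\begin{equation}\label{eq:remainder}
 \delta^p\|G_{\omega_j}^p\|_\infty\le\theta\qquad\text{whenever}\quad0\le\delta\le\min\{\rho(\omega_j)/2,\,2\Lambda\}.
\end{equation}
Choose $\delta_j=\min\{\rho(\omega_j)/2,2\Lambda\}$. By \eqref{eq:Gsup}, the last term in \eqref{eq:taylor} has norm at most $\theta$ on $I_j$. Define
\begin{equation}\label{eq:coeff}
 c_{jk}(t)\coloneqq\frac{e^t}{2\pi}\int_{I_j}e^{i\omega t}\bigl(i(\omega_j-\omega)\bigr)^{k-1}\ud\omega .
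\end{equation}
By \eqref{eq:theta} and \eqref{eq:trunc}, the error in \eqref{eq:rep} is at most $e(\eps/10+\Lambda\theta/\pi)\le\eps$.

\smallskip\noindent\emph{Step 4: sharpness.} For $n\le576$ the claim only says that the space is nonzero, so let $n>576$. Consider the process on $\{0,\dots,n-1\}$ that jumps from $x$ to $x+1$ at rate one and is absorbed at $n-1$, and take $T=n/2$. For $0\le j\le\sqrt n/24$, put $t_j\coloneqq n/4+6j\sqrt n$ and $B_j\coloneqq\{x:|x-t_j|<3\sqrt n\}$. These sets are disjoint and lie below $n-1$. Chebyshev's inequality for the Poisson law gives $\sfR^0(X_{t_j}\notin B_j)\le1/18$.

Suppose that $\|M_j-e^{t_j\sL}\|_\infty\le1/2$ for each $j$. The matrix with entries $(M_j\mathbf 1_{B_l})(0)$ then differs from the identity by at most $1/2+1/9<1$ in $\|\cdot\|_\infty$. It is invertible, so the $M_j$ are linearly independent.
\end{proof}

\subsection{Computing the value function and the control}

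The following proposition is proved in Appendix~\ref{app:solver}.

\begin{proposition}\label{prop:solver}
Given $L$, $\omega\in\bR$, $g\in\bC^\varGamma$ and $0<\eta\le1/2$, a randomized algorithm returns a vector $u$ that always satisfies $\|u-(1+i\omega-\sL)^{-1}g\|_\infty\le\eta\|g\|_\infty$. Its expected number of operations is at most $mn^{o(1)}\log^{O(1)}((2+c_L+|\omega|)/\eta)$.
\end{proposition}

The function $\rho$ does not have to be computed, because the last Taylor coefficient shows how long a step may be.

\begin{proof}[Proof of Theorem~\ref{mainthm:alg}(i)]
Rescale so that $T=1$, and put $t_0\coloneqq\eps/(2+2c_L)$. For $t<t_0$ we output $g$ itself, with error at most $2c_Lt\le\eps$. For $t\ge t_0$ we use $\Lambda$, $p$ and $\theta$ from the previous proof, and set $\eta\coloneqq\theta/(p(2\Lambda)^p)$.

Having reached $\omega_j$, compute vectors $g_{jk}$ with $\|g_{jk}-G_{\omega_j}^kg\|_\infty\le\eta$ for $1\le k\le p$. Since $\|G_{\omega_j}\|_\infty\le1$, it suffices to make $p$ successive calls to Proposition~\ref{prop:solver} with accuracy $\eta/(2p)$. Let $\delta_j$ be the largest $\delta\in\{\frac14,\frac12,1,\dots,2\Lambda\}$ that passes the test
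\[
 \delta^p\|g_{jp}\|_\infty\le2\theta .
\]
By \eqref{eq:remainder}, every $\delta\le\rho(\omega_j)/2$ in this list passes, and this includes $\delta=1/4$. Thus $\delta_j$ exists and satisfies \eqref{eq:steps}, so there are $O(\sqrt N\log\Lambda)$ intervals.

The test implies $\delta_j^p\|G_{\omega_j}^pg\|_\infty\le3\theta$. By \eqref{eq:taylor} and the choice of $\eta$,
\[
 \Bigl\|G_\omega g-\sum_{k=1}^p\bigl(i(\omega_j-\omega)\bigr)^{k-1}g_{jk}\Bigr\|_\infty\le4\theta,\qquad\omega\in I_j .
\]
Hence $\sum_{j,k}c_{jk}(t)g_{jk}$ differs from $e^{t\sL}g$ by at most $e(\eps/10+4\Lambda\theta/\pi)\le\eps$. We have made $O(\sqrt N\log^2\Lambda)$ calls, with $|\omega_j|\le\Lambda$ and $\log(1/\eta)=O(\log^2\Lambda)$, and $\log\Lambda=O(\log(n(2+c_L)/\eps))$. This gives the bounds on $r$ and on the cost. Finally, integration by parts in \eqref{eq:coeff} gives a recursion in $k$ that evaluates all coefficients in $O(r)$ operations.
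\end{proof}

\begin{corollary}\label{cor:control}
Let $0\le f\le F$ and $0<\eps\le1/2$. In $mn^{1/2+o(1)}\bigl(F+\log((2+c_LT)/\eps)\bigr)^{O(1)}$ expected operations, one can compute a representation of a positive function $\hat h$ on $[0,T]\times\varGamma$ such that $\hat v_t(x,y)\coloneqq\hat h_t(y)/\hat h_t(x)$ satisfies, for every initial state $x$,
\[
 \bigl|\log\hat h_0(x)+\min_v\mathcal J(x,v)\bigr|\le\eps,\qquad\mathcal J(x,\hat v)\le\min_v\mathcal J(x,v)+\eps .
\]
\end{corollary}

\begin{proof}
Put $\eta\coloneqq\eps e^{-F}/(9(1+c_LT))$. Apply Theorem~\ref{mainthm:alg}(i) to $g=e^{-f}$ with error $\eta e^{-F}$, and let $\hat h_t$ be the real part of the output at time $T-t$. Since $e^{-F}\le h\le1$, we have $|\hat h/h-1|\le\eta$. This gives the first bound, as well as $|\hat v/v^*-1|\le3\eta$. By \eqref{eq:doob}, Girsanov's formula and $\phi(s)\le(s-1)^2$,
\[
 \mathcal J(x,\hat v)+\log h_0(x)=\Ent(\sfP^{\hat v}\,|\,\sfP^{v^*})
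 =\sfE_{\sfP^{\hat v}}\int_0^T\sum_{y\ne X_t}\bigl(\phi(\hat v_t/v_t^*)\,v_t^*L\bigr)(X_t,y)\,\ud t\le9\eta^2e^Fc_LT\le\eps .\qedhere
\]
\end{proof}

\subsection{The cost of a deterministic deadline}

A line of $n$ states is a clock that distinguishes about $\sqrt n$ instants. With a deadline, such a clock lets one process test about $\sqrt n$ separate pairs of vertices for reachability.

\begin{proof}[Proof of Theorem~\ref{mainthm:alg}(ii)]
Fix $k$, and consider a directed graph with $M$ edges and no isolated vertices, where $M$ is large.

\smallskip\noindent\emph{Step 1.} As in \cite{AYZ}, color the vertices independently and uniformly with the residues modulo $k$, and keep the edges that increase the color by one. A given $k$-cycle survives with probability at least $k^{-k}$. Split each vertex $a$ of color $0$ into a source $a$ and a sink $a'$. In the resulting acyclic graph, every path from such a source to such a sink has $k$ edges, and $a$ reaches $a'$ exactly when $a$ lies on a surviving $k$-cycle. Divide the vertices of color $0$ into $O(\sqrt M)$ groups of size $q\coloneqq\lceil\sqrt M\rceil$, padding with isolated vertices.

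\smallskip\noindent\emph{Step 2.} Fix a group $a_1,\dots,a_q$, and put $d\coloneqq\lceil C_kq\log M\rceil$ with $C_k$ a large constant. Add absorbing states $A$ and $B$ and two lines
\[
 x_0\to x_1\to\dots\to x_{qd}\to A,\qquad y_0\to y_1\to\dots\to y_{qd}\to B .
\]
Every state other than $A$ and $B$ has exit rate one. On the lines the process follows the arrows, except that from $x_{id}$, $1\le i\le q$, it jumps to $a_i$ with probability $1/q$. From $a_j'$ it jumps to $y_{jd}$. From any other vertex of the graph it follows a uniformly chosen outgoing edge, or jumps to $A$ if there is none. This process has $M\le n=O(M\log M)$ and $m=O(n)$.

Start at $x_0$, and let $p_{ij}$ be the probability of passing through $a_i$ and $a_j'$. If no $a_i$ reaches $a_i'$, then $\sum_ip_{ii}=0$. Otherwise,
\[
 \sum_ip_{ii}\ge q^{-1}(1-1/q)^{q-1}M^{-k}\ge M^{-k-1}.
\]

\smallskip\noindent\emph{Step 3.} A path through $a_i$ and $a_j'$ reaches $B$ after exactly $t_*+(i-j)d\le4qd$ jumps, where $t_*\coloneqq qd+k+3$. Its holding times are independent standard exponential variables. By Bernstein's inequality, the arrival time differs from the number of jumps by $d/2$ or more with probability at most $2e^{-cd/q}$, for an absolute constant $c>0$. This is at most $M^{-k-2}$ when $C_k$ is large. The hitting time $\tau_B$ of $B$ therefore satisfies
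\[
 \Bigl|\sfR^{x_0}(\tau_B\le t_*+d/2)-\sfR^{x_0}(\tau_B\le t_*-d/2)-\sum_ip_{ii}\Bigr|\le M^{-k-2}.
\]
Both horizons are at most $n$. Thus two values of the finite-time committor, each with error $n^{-k-2}$, decide whether the group meets a surviving $k$-cycle. Treating all groups, for a number of colorings depending only on $k$, takes time $M^{2-\delta}\log^{O(1)}M=O(M^{2-\delta/2})$. If the assumed algorithm has bounded error probability, we take the median of $O(\log M)$ runs for each value.
\end{proof}

\section{Conclusion and Further Discussions}\label{sec:conclusion}

On $n$ states, a finite-horizon problem is, up to a small error, a superposition of about $\sqrt n$ stopping-time problems with complex discounting. This holds for arbitrary rates, and the exponent cannot be lowered. The reason is Theorem~\ref{mainthm:sector}, which limits the total amount of oscillation that a finite state space can support.

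Three questions remain. First, the upper and lower bounds in Theorem~\ref{mainthm:rank} differ by logarithmic factors. Second, our errors are additive. A probability of size $e^{-F}$ is obtained to relative accuracy at a cost polynomial in $F$, and Corollary~\ref{cor:control} covers the cut-off terminal costs of \cite{GLT} but not their singular limit. We do not know whether subquadratic time is possible uniformly in $F$. Third, the representation \eqref{eq:rep} has complex coefficients, so the reduced description is not itself a Markov process. It would be interesting to know whether it can be used to sample controlled paths at prescribed times without simulating all their jumps.

\appendix

\section{Complex Shifts: Proof of Proposition~\ref{prop:solver}}\label{app:solver}

We use two published algorithms. The first is \cite[Theorems~2 and~5]{AJSS}, which builds on \cite{CKP16,CKP17}. Its error bound can be enforced by checking the residual and repeating.

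\begin{theorem}[\cite{AJSS}]\label{thm:real}
Let $P$ be a nonnegative $n\times n$ matrix with at most $m$ nonzero entries, where $m\ge n$, and with spectral radius less than $s$. Suppose that $\kappa$ bounds all row sums and column sums of $s(sI-P)^{-1}$. Given $b$ and $0<\eta\le1/2$, one can find $u$ with $|(sI-P)u-b|\le\eta|b|$ in $mn^{o(1)}\log^{O(1)}(2\kappa/\eta)$ expected operations.
\end{theorem}

This applies to $I-\sL=(1+c_L)I-(c_LI+\sL)$ and to its transpose, with $\kappa=n(1+c_L)$. We refer to such a computation as a \emph{real solve}.

For the second algorithm, fix a constant $a$. Let $X$ be the weight matrix of a strongly connected directed graph with $n$ vertices, $m$ edges and integer weights at most $n^a$. Suppose that row $x$ and column $x$ have the same sum $d(x)$, and that $X(x,x)\ge d(x)/2$. We then call $W\coloneqq D_d^{-1/2}XD_d^{-1/2}$ a \emph{walk matrix}. It satisfies $\|W\|\le1$ by Schur's test. The following is a weak form of the singular value sparsification of random walks in \cite{APPSV}.

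\begin{theorem}[\cite{APPSV}]\label{thm:sv}
Given a walk matrix $W$, an integer $1\le k\le n^a$ and $0<\xi<1$, one can compute in $m(\xi^{-1}\log n)^{O(1)}$ operations a matrix $\widetilde V$, with at most that many nonzero entries, such that with high probability $V\coloneqq W^k$ satisfies
\[
 |u^*(\widetilde V-V)v|\le\xi\,|u|_{I-VV^*}\,|v|_{I-V^*V}\qquad\text{for all }u,v\in\bC^n .
\]
\end{theorem}

In this appendix, all exponents in $n^{O(1)}$ are independent of $L$, $\omega$ and $\eta$.

\begin{lemma}\label{lem:walk}
Let $W$ be a walk matrix, let $\zeta\in\bC$ satisfy $|\zeta|\le1-n^{-a}$, and let $a'$ be a constant. With high probability, after a preprocessing of $mn^{o(1)}$ operations, the vector $(I-\zeta W)^{-1}b$ can be computed for any $b$ to error $n^{-a'}|b|$ in $mn^{o(1)}$ operations.
\end{lemma}

\begin{proof}
Put $h\coloneqq\lceil\sqrt{\log n}\,\rceil$ and $\xi\coloneqq1/(48h2^h)$. Choose $J=O(\log n)$ with $|\zeta|^{2^J}\le1/4$. For $0\le j\le J$, set
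\[
 N_j\coloneqq(\zeta W)^{2^j},\qquad E_j\coloneqq I-N_jN_j^*,\qquad F_j\coloneqq I-N_j^*N_j,\qquad U_j\coloneqq\re(I-N_j).
\]
Apply Theorem~\ref{thm:sv}, with a larger constant $a$, to $k=2^j$, and multiply the result by $\zeta^{2^j}$. This gives matrices $M_j$ with $mn^{o(1)}$ nonzero entries such that
\begin{equation}\label{eq:sv}
 |u^*(M_j-N_j)v|\le\xi|u|_{E_j}|v|_{F_j},\qquad\|M_j\|\le2,\qquad\|M_J\|\le1/2 .
\end{equation}
We take $M_0=N_0$.

\smallskip\noindent\emph{Step 1: comparison of forms.} We have $E_{j+1}=E_j+N_jE_jN_j^*$ and $F_{j+1}=F_j+N_j^*F_jN_j$. Also $2U_j-E_j=(I-N_j)(I-N_j)^*$, and similarly for $F_j$. Finally, since $\|N_j\|\le1$,
\[
 u^*(4U_j-U_{j+1})u=3|u|^2-4\re u^*N_ju+\re u^*N_j^2u\ge\tfrac12|2u-N_ju-N_j^*u|^2 .
\]
Together these give
\begin{equation}\label{eq:compare}
 E_j\preceq E_{j+1},\qquad E_j,F_j\preceq2U_j,\qquad U_{j+1}\preceq4U_j,\qquad n^{-a}I\preceq U_j\preceq2I .
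\end{equation}
By \eqref{eq:sv}, $\re(I-M_j)\succeq U_j/2$. Hence $I-M_j$ is invertible and
\begin{equation}\label{eq:coercive}
 |v|_{U_j}\le2\,|(I-M_j)v|_{U_j^{-1}} .
\end{equation}
With $\Xi\coloneqq M_j-N_j$, we have $M_j^2-N_{j+1}=N_j\Xi+\Xi N_j+\Xi^2$. By the identities for $E_{j+1}$ and $F_{j+1}$, and since $E_j,F_j\preceq I$, the three corresponding forms are bounded by $\xi$, $\xi$ and $\xi^2$ times $|u|_{E_{j+1}}|v|_{F_{j+1}}$. Thus $\Delta_l\coloneqq M_l-M_{l-1}^2$ satisfies
\begin{equation}\label{eq:Delta}
 |u^*\Delta_lv|\le4\xi|u|_{E_l}|v|_{F_l}.
\end{equation}

\smallskip\noindent\emph{Step 2: a block of levels.} Fix $0\le j_0<j_1\le J$ with $j_1-j_0\le h$, and put $\|b\|_*\coloneqq\max_{j_0\le j\le j_1}|b|_{U_j^{-1}}$. By \eqref{eq:compare}, $E_l\preceq2\cdot4^hU_j$ for all $j,l\in[j_0,j_1]$. So \eqref{eq:Delta} gives
\[
 \|\Delta_lv\|_*\le8\xi2^h|v|_{U_l},\qquad j_0<l\le j_1 .
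\]
Define $Z_{j_1}\coloneqq(I-M_{j_1})^{-1}$ and $Z_j\coloneqq(I+M_j)Z_{j+1}$ for $j_0\le j<j_1$. Then
\[
 (I-M_j)Z_j=I+\sum_{l=j+1}^{j_1}\Delta_lZ_l .
\]
We claim that $\|(I-M_j)Z_jb-b\|_*\le\|b\|_*/2$, and argue by downward induction on $j$. If the claim holds for all $l>j$, then \eqref{eq:coercive} gives $|Z_lb|_{U_l}\le3\|b\|_*$. The left-hand side for $j$ is then at most $24h\xi2^h\|b\|_*=\|b\|_*/2$, as required.

\smallskip\noindent\emph{Step 3: recursion.} To solve $(I-M_{j_0})u=b$, repeatedly add to $u$ the image of the current residual under $Z_{j_0}$. The norms $\|\cdot\|_*$ and $|\cdot|$ agree up to $n^{O(1)}$, and $\|I\pm M_j\|\le3$. Hence, if the system with $I-M_{j_1}$ is solved to a fixed inverse polynomial accuracy, each step multiplies the residual by at most $3/4$ in $\|\cdot\|_*$. This inner accuracy does not depend on the accuracy requested at level $j_0$, and $O(\log n)$ steps achieve any fixed inverse polynomial accuracy there.

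We apply this to consecutive blocks, and use the Neumann series at level $J$. The total cost is $(O(\log n))^{\lceil J/h\rceil+1}\,m\,(2^h\log n)^{O(1)}=mn^{o(1)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:solver}]
Write $\sA=I-\sL$ and $G_\omega=(i\omega+\sA)^{-1}$, and assume $\|g\|_\infty=1$. Since $\|G_\omega\|_\infty\le1$, a residual of norm at most $\eta$ certifies the answer. The residual is that small whenever the error is at most $\eta/(1+|\omega|+2c_L)$. It therefore suffices to succeed with constant probability.

\smallskip\noindent\emph{Step 1: reduction to $|\omega|\le2K$.} If $|\omega|>2K$, put $\sigma\coloneqq|\omega|/(2K)>1$ and $Y\coloneqq(\sigma+i\omega-\sL)^{-1}$. Lemma~\ref{lem:pointwise} gives $\|Y\|_\infty\le1/(2\sigma)$, so $G_\omega=\sum_{k\ge0}(\sigma-1)^kY^{k+1}$ converges with ratio at most $1/2$. Moreover, $\sigma Y$ is the operator $G_{\pm2K}$ of the generator $\sL/\sigma$. We may thus assume $|\omega|\le2K$.

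\smallskip\noindent\emph{Step 2: reduction to inverse polynomial accuracy.} We have
\[
 G_\omega=G_0(I+i\omega G_0)^{-1},\qquad(I+i\omega G_0)^{-1}=I-i\omega G_\omega .
\]
Suppose that $G_\omega$ can be applied with accuracy $\eta_0\coloneqq(1+2K)^{-2}/4$. The second identity then gives an approximate solution of $(I+i\omega G_0)v=b$ whose residual has norm at most $\|b\|_\infty/4$. Real solves compute this residual to any accuracy $\eta/n^{O(1)}$. Hence $O(\log(n/\eta))$ steps of iterative refinement, followed by one application of $G_0$, give accuracy $\eta$. It remains to compute $u\coloneqq G_\omega g$ to error $\eta_0=n^{-O(1)}$.

\smallskip\noindent\emph{Step 3: removal of the large rates.} By a real solve, find $\nu$ such that all entries of $\sA^\top\nu$ lie in $[2,3]$. Then $\nu>0$ and $\sum_x\nu(x)\le3n$. The matrix $Q\coloneqq D_\nu\sA$ is balanced, and $S\coloneqq\re Q\succeq I$. Let $w$ be its circulation. We have $(Q+i\omega D_\nu)u=D_\nu g$ and $\|u\|_\infty\le1$, so the $\ell^1$ norm of $Qu$ is at most $\beta\coloneqq3n(1+2K)$. With $u(\partial)=0$, we claim that
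\begin{equation}\label{eq:flat}
 w(x,y)\,|u(x)-u(y)|\le2\beta\qquad\text{for all }x\ne y .
\end{equation}
Let $z$ be the real or imaginary part of $u$, and put $b(x)\coloneqq\sum_yw(x,y)(z(x)-z(y))$. This function equals $Qz$ on $\varGamma$ and has sum zero on $\varGamma\cup\{\partial\}$, so its sum over any subset is at most $\beta$. If $\vartheta$ is not a value of $z$, the circulation property gives
\[
 \sum_{x:\,z(x)>\vartheta}b(x)=\sum_{(x,y):\ \vartheta\text{ lies between }z(x)\text{ and }z(y)}w(x,y)\,|z(y)-\vartheta| .
\]
Keep one term on the right, and let $\vartheta$ tend to $z(x)$. This gives $w(x,y)|z(x)-z(y)|\le\beta$, and \eqref{eq:flat} follows.

For $\Theta\ge3n$, call an edge \emph{heavy} if $w>\Theta$. No edge at $\partial$ is heavy. Let $V$ be the space of functions on $\varGamma$ that are constant on each connected component of the heavy edges, with directions ignored. Define $v\in V$ by copying the value of $u$ at one point of each component. By \eqref{eq:flat}, $\|u-v\|_\infty\le2n\beta/\Theta$. In the expression \eqref{eq:forms} for $2|u-v|_S^2$, a heavy edge contributes at most $4\beta^2/\Theta$, and any other edge at most $16n^2\beta^2/\Theta$. Thus $|u-v|_S^2\le32n^4\beta^2/\Theta$.

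Let $\bar u\in V$ be the Galerkin solution, defined by $y^*(Q+i\omega D_\nu)(u-\bar u)=0$ for all $y\in V$. By \eqref{eq:sector} and $D_\nu\preceq3nS$,
\[
 |u-\bar u|_S^2=\re\,(u-v)^*(Q+i\omega D_\nu)(u-\bar u)\le(1+N+6nK)\,|u-v|_S\,|u-\bar u|_S .
\]
A suitable $\Theta=n^{O(1)}$ therefore gives $\|u-\bar u\|_\infty\le|u-\bar u|_S\le\eta_0/2$.

The values of $\bar u$ on the components solve a system with matrix $\bar Q+i\omega\bar D$, obtained by summing the entries of $Q+i\omega D_\nu$ over pairs of components. The matrix $\bar Q$ is balanced with column sums at least $2$, and $\bar D$ is diagonal with positive diagonal entries. No heavy edge joins two components, so all entries of this system are $n^{O(1)}$. By adding decoupled equations, we may assume that it still has size $n$.

\smallskip\noindent\emph{Step 4: reduction to a walk matrix.} Round all entries of $\bar Q$ and $\bar D$ upwards to multiples of $1/U$, where $U$ is an integer. The matrix $\bar Q$ stays balanced with column sums at least $2$, so the inverse of the system matrix has norm at most $1$ before and after rounding. For a suitable $U=n^{O(1)}$, the solution changes by at most $\eta_0/4$. After multiplication by $U$, the system matrix is $Q'+i\omega D'$ with integer matrices $Q'$ and $D'$. Set
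\[
 \kappa\coloneqq2\max_xD'(x,x),\qquad c\coloneqq2\kappa\max_xQ'(x,x),\qquad X\coloneqq(c+1)D'-\kappa Q',\qquad\zeta\coloneqq\frac c{c+1+i\kappa\omega}.
\]
Then $\kappa\zeta(Q'+i\omega D')=cD'-\zeta X$ and $|\zeta|\le1-1/(c+1)$. The matrix $X$ has nonnegative integer entries. With $d(x)\coloneqq cD'(x,x)$, we have $X(x,x)\ge d(x)/2$, and the sums of row $x$ and column $x$ are strictly less than $d(x)$.

Add one vertex $o$, with edges to and from each $x$ that fill these deficits, and with a loop whose weight is the total row deficit. The enlarged matrix defines a walk matrix $W$. Up to diagonal scaling, our system matrix is the principal submatrix of $I-\zeta W$ obtained by deleting $o$. Its solution with right-hand side $b$ is the restriction of
\[
 y-\frac{y(o)}{z(o)}\,z,\qquad y\coloneqq Y(b,0),\qquad z\coloneqq Ye_o,\qquad Y\coloneqq(I-\zeta W)^{-1}.
\]
Here $\|Y\|\le c+1$, and $\re z(o)\ge1/2$ because $Y+Y^*-I=Y(I-|\zeta|^2WW^*)Y^*\succeq0$. All scalings and errors are thus controlled by powers of $n$. Two applications of Lemma~\ref{lem:walk} give the solution to error $\eta_0/4$, which completes the proof.
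\end{proof}

\end{document}
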